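# How close is the Dirichlet predictive renewal function to a renewal function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Dirichlet process prior, the number of future events is predicted by the posterior mean of the renewal function. Conti and Muliere approximate this mean by the renewal function of the predictive distribution. We determine how far the approximation can be improved on a fixed interval $[0,b]$ by using any other interarrival law. The prior guess is continuous, and the $n$ observations are i.i.d. from a continuous $F_0$ with $F_0(b)<1$ and $F_0^{*2}(b)>0$. The plug-in error has exact order $1/n$, and in total variation no renewal function achieves a smaller order. Suppose in addition that $F_0$ and the prior guess have positive Lipschitz densities on $[0,b]$. Then the smallest error in the supremum norm has exact order, in probability, $n^{-2}\log n$, $n^{-5/2}\log n$ or $n^{-3}\log n$, according as the prior strength is below, at or above an explicit critical value. In the first case we also find the limiting constant.

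**Key words and phrases.** Renewal function, Dirichlet process, prediction, lower bounds, phase transition.

**AMS subject classifications.** 62G20, 60K05, 60G09.

## 1 Introduction and motivation

In reliability and queueing models, an interarrival distribution function (d.f.) $H$ on $[0,\infty)$, with $H(0)<1$, is often used through its renewal function $M_H=\sum_{j\ge1}H^{*j}$. The value $M_H(t)$ is the expected number of events up to time $t$.

Suppose that the interarrival d.f. $F$ has a Dirichlet prior $\mathcal D(a,\pi)$, with strength $a>0$ and prior guess $\pi$ (Ferguson (1973)). Given $\boldsymbol X_n=(X_1,\dots,X_n)$, with empirical d.f. $F_n$, the posterior is $\mathcal D(A,G)$, where
$$A=n+a,\qquad G=(a\pi+nF_n)/A .$$
The expected number of events in the next $t$ units of time is the *predictive renewal function*
$$\overline M_n(t)=E[M_F(t)\mid\boldsymbol X_n].$$

Conti and Muliere (n.d.) base their predictive approach on this quantity. They centre their Bernstein–von Mises theorem at $\widetilde M_n=M_G$, observing that it is a proper renewal function and is approximately equal to $\overline M_n$. A proper substitute lets one treat the future as an ordinary renewal process. We ask how good such a substitute can be. That is, for fixed $b>0$ we study
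$$d_n=\inf_H\ \sup_{0\le t\le b}|M_H(t)-\overline M_n(t)|,$$
where $H$ ranges over all interarrival d.f.s and may depend on the data in any way.

Estimation of the renewal function at the scale $n^{-1/2}$ is treated by Frees (1986), Grübel and Pitts (1993) and Harel *et al.* (1995). Coen *et al.* (2019) give a series for the mean renewal function under a Dirichlet process. Deciding whether a function is a renewal function from the sign of its convolution inverse is classical; see Kaluza (1928) and Kingman (1972). We know of no earlier lower bound for $d_n$, and of no improvement in order on the plug-in choice.

Let the data be i.i.d. from $F_0$, with $F_0(b)<1$. Our main results assume that $F_0$ and $\pi$ have positive Lipschitz densities $f$ and $p$ on $[0,b]$. Let $u$ be the density of $M_{F_0}$, and put
$$f_2(x)=\tfrac12f(x/2),\qquad v(x)=\int_0^x\{f(y)-f_2(y)\}\,u(x-y)\,dy,\qquad a_*=\max_{[0,b]}\frac vp. \tag{1}$$
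The plug-in error has order $1/n$, whereas Propositions 2–4 show that
$$d_n\asymp_P\begin{cases}n^{-2}\log n,&a<a_*,\\ n^{-5/2}\log n,&a=a_*,\\ n^{-3}\log n,&a>a_*.\end{cases} \tag{2}$$
Here $\asymp_P$ means that the ratio of the two sides and its reciprocal are bounded in probability. Thus the prior strength, which does not appear in the Bernstein–von Mises limit, decides the exponent. If $F_0$ and $\pi$ are both standard exponential, then $v(x)=e^{-x/2}-e^{-x}$ and $a_*=e^{b/2}-1$.

Section 2 reduces the problem to the negative mass of a signed measure. Section 3 gives the bounds that need no densities, and Section 4 proves (2). Section 5 discusses the scope of the results.

## 2 The posterior mean and its kernel

Put $I=[0,b]$ and identify d.f.s with measures. Following the functional approach of Grübel and Pitts (1993), we work in a convolution algebra, here that of finite signed measures on $I$. Products denote convolution restricted to $I$, and the unit is $\delta_0$. Thus $U_H=\delta_0+M_H$ is the inverse of $\delta_0-H$.

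Let $\|\mu\|_1$ be the total variation norm and let $\|\mu\|_\infty=\sup_{t\in I}|\mu[0,t]|$. Both norms satisfy $\|\mu\nu\|\le\|\mu\|\,\|\nu\|_1$. We write $\mu_{[k]}$ for the image of $\mu$ under $x\mapsto kx$. The letter $J$ denotes a subinterval of $I$, possibly empty or a single point, and $|J|$ is its length.

In this section $G(b)\le\rho<1$, $A$ is large enough in terms of $\rho$, and constants $C$ depend only on $\rho$. Put $U=U_G$, $\overline U=\delta_0+\overline M_n$ and $\omega(h)=\sup_{|J|\le h}G(J)$.

**Lemma 1** *The measure $\overline U$ is invertible. With $K=\delta_0-\overline U^{-1}$,*
$$\overline U=U+A^{-1}(G_{[2]}-G^2)U^3+R',\qquad K=G+A^{-1}(G_{[2]}-G^2)U+R, \tag{3}$$
*where $|R|(J)+|R'|(J)\le CA^{-2}\omega(|J|)$ for every $J$.*

**Proof** Let $\|\mu\|_*$ be the least constant such that $|\mu|(J)\le\|\mu\|_*\,\omega(|J|)$ for all $J$. Then
$$\|\mu\|_1\le\|\mu\|_*,\qquad \|\mu\nu\|_*\le\|\mu\|_*\|\nu\|_1,\qquad \|G_{[k]}\|_*\le1,\qquad \|G_{[k]}\|_1\le\rho .$$
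The urn scheme of Blackwell and MacQueen (1973) gives
$$E[F^j\mid\boldsymbol X_n]=\frac1{(A)_j}\sum_\sigma A^{z(\sigma)}\prod_\gamma G_{[|\gamma|]}. \tag{4}$$
Here $(A)_j=A(A+1)\cdots(A+j-1)$, $\sigma$ runs over the permutations of $j$ objects, and $\gamma$ runs over the $z(\sigma)$ cycles of $\sigma$. The product has $*$-norm at most $\rho^{z(\sigma)-1}$.

Put $x=A\rho$. In the identity $\sum_\sigma x^{z(\sigma)}=x^j\prod_{i<j}(1+i/x)$, the terms with $z(\sigma)\le j-2$ add up to at most $j^4x^{-2}(x)_j$. Their total contribution to $\overline U$ therefore has $*$-norm at most
$$CA^{-2}\sum_jj^4\frac{(A\rho)_j}{(A)_j}\le CA^{-2}E(1-Z)^{-5}\le CA^{-2},$$
where $Z$ is Beta$(A\rho,A(1-\rho))$.

The identity permutation and the transpositions contribute
$$\frac{A^j}{(A)_j}\Big\{G^j+A^{-1}\binom j2G_{[2]}G^{j-2}\Big\}.$$
With $s=\binom j2/A$ we have $1-s\le A^j/(A)_j\le1-s+s^2$. Since $\sum_j\binom j2G^{j-2}=U^3$, summation gives the first expansion.

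That expansion can be written $\overline U=U(\delta_0+Q)$ with $\|Q\|_*\le C/A$. The Neumann series gives $\overline U^{-1}=(\delta_0-G)(\delta_0-Q)$ up to a term of $*$-norm $O(A^{-2})$, which is the second expansion. □

We call $K$ the *predictive kernel*. It solves the renewal equation $\overline M_n=K+K\overline M_n$, but need not be positive. Define
$$\kappa_n=\sup_J\{-K(J)\}.$$

**Lemma 2** *We have $\kappa_n/8\le d_n\le C\kappa_n$. Moreover, $\|M_H-\overline M_n\|_1\ge\|K^-\|_1/4$ for every $H$, where $K^-$ is the negative part of $K$.*

**Proof** We use the identities
$$M_H-\overline M_n=(H-K)U_H\overline U,\qquad H-K=(M_H-\overline M_n)(\delta_0-H)(\delta_0-K). \tag{5}$$
By Lemma 1, $\|K\|_1\le(1+\rho)/2$. Hence $\|H-K\|\le4\|M_H-\overline M_n\|$ in either norm. Since $H$ is positive, $-K(J)\le2\|H-K\|_\infty$ and $\|K^-\|_1\le\|H-K\|_1$. This proves both lower bounds.

For the upper bound take $H(t)=\max\{0,\sup_{s\le t}K[0,s]\}$ on $I$, and put the remaining mass beyond $b$. Then $\|H-K\|_\infty\le\kappa_n$ and $H(b)\le(1+\rho)/2$. The first identity in (5) gives the claim. □

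## 3 The plug-in approximation and general lower bounds

From now on $a$ and $b$ are fixed, and positive constants $c,C$ may depend on $F_0,\pi,a,b$. We make the following assumption.

*A*1. The observations are i.i.d. from $F_0$. Both $F_0$ and $\pi$ are continuous, $F_0(b)<1$, and $F_0^{*2}(b)>0$.

Fix $\rho\in(F_0(b),1)$. Section 2 then applies a.s. for all large $n$. Write $U_0=U_{F_0}$.

**Proposition 1** *Under A1, almost surely:*

*(i) $n\|\widetilde M_n-\overline M_n\|_\infty$ has a finite positive limit, and $\|\widetilde M_n-\overline M_n\|_1=O(1/n)$;*

*(ii) $\liminf_n\,n\inf_H\|M_H-\overline M_n\|_1\ge F_0^{*2}(b)/4$;*

*(iii) $d_n\ge1/\{4A^2(A+1)\}$ for all large $n$. In particular, $\overline M_n$ is then not a renewal function.*

**Proof** By (3) and the Glivenko–Cantelli theorem, (i) holds with limit $\|(F_{0[2]}-F_0^2)U_0^3\|_\infty$. Since $U_0$ is invertible, this limit is positive unless $F_{0[2]}=F_0^2$ on $I$. Let $x_0$ be the left end of the support of $F_0$, so that $2x_0<b$. For small $s>0$,
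$$F_0^{*2}(2x_0+s)\le2F_0(x_0+s/2)F_0(x_0+s)<F_0(x_0+s/2),$$
so the two measures differ.

The observations are a.s. linearly independent over the rationals. If $i\ne j$ and $X_i+X_j\le b$, formula (4) therefore gives
$$\overline M_n\{X_i\}=\frac1A,\qquad\overline M_n\{X_i+X_j\}=\frac2{A(A+1)}.$$
The measure $K$ is a total variation limit of polynomials in the $G_{[k]}$ without constant term. Its atoms thus lie at non-empty sums of observations, repetitions allowed. Evaluating $\overline M_n=K+K\overline M_n$ at $X_i$ and at $X_i+X_j$, we obtain $K\{X_i\}=1/A$ and
$$K\{X_i+X_j\}=\frac2{A(A+1)}-\frac2{A^2}=-\frac2{A^2(A+1)}.$$
There are $\{F_0^{*2}(b)+o(1)\}n^2/2$ such points. Lemma 2 gives (ii) and (iii). □

**Remark** Under A1 alone, $1/n$ can be optimal in the supremum norm too. Let $b=6$, and let $F_0$ have density $3/4$ on $[2,3]$ and its remaining mass beyond 6. For $J=[4.9,5.1]$, (3) gives
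$$AK(J)\to a\pi(J)+F_{0[2]}(J)-F_0^2(J)=a\pi(J)-0.031875 .$$
If $a\pi(J)<0.03$, then $d_n$ has exact order $1/n$ a.s.

## 4 The critical prior strength

In this section we add the following assumption.

*A*2. On $I$, the d.f.s $F_0$ and $\pi$ have strictly positive Lipschitz densities $f$ and $p$.

The function $v$ in (1) is Lipschitz, vanishes at 0, and is positive just to the right of 0. So $a_*>0$, and the maximum in (1) is attained at some $x_*\in(0,b]$. Put
$$q=ap-v .$$
The minimum of $q$ has the sign of $a-a_*$.

Let $N(J)$ be the number of observations in $J$, and let $N_{\max}(h)=\sup_{|J|\le h}N(J)$. Let $\Omega_n$ be the event that:

- $F_n(b)\le\rho$ and $G(b)\le\rho$;
- $N_{\max}(n^{-1}\log n)\le C\log n$ and $N_{\max}(n^{-3/2})\le3$;
- every $J$ of length $Cn^{-1}\log n$ contains an observation.

For large $C$, binomial tail bounds and union bounds give $Pr(\Omega_n)\to1$.

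Let $\varepsilon$ be the restriction of $F_n-F_0$ to $I$, and put $\zeta=\|\varepsilon\|_\infty+1/n=O_P(n^{-1/2})$. Define
$$U_n=U_{F_n},\qquad W=(\varepsilon-\varepsilon_{[2]})\varepsilon,\qquad T=W\varepsilon U_n,$$
with $T=0$ off $\Omega_n$. Two lemmas describe $K$ on short intervals.

**Lemma 3** *On $\Omega_n$, for large $n$, $K(J)<0$ implies $N(J)=0$ and $|J|\le Cn^{-1}\log n$. Moreover, uniformly in $J$,*
$$AK(J)=N(J)+\frac{N(J/2)}A+\int_Jq-W(J)-T(J)+O\Big(\zeta|J|+\frac{N_{\max}(|J|)}{n^2}\Big). \tag{6}$$

**Proof** By Lemma 1, $AK(J)\ge N(J)-C\omega(|J|)$. On $\Omega_n$,
$$\omega(|J|)\le C(|J|+n^{-1}\log n)\le C\{N(J)+1\}\,n^{-1}\log n .$$
The first assertion follows.

Rewrite (3) as
$$AK=N+a\pi+G_{[2]}-(G-G_{[2]})GU+AR .$$
We have $G-F_n=a(\pi-F_n)/A$ and $U-U_n=(G-F_n)UU_n$. Within the error in (6), we may therefore drop $AR$, replace $G_{[2]}(J)$ by $N(J/2)/A$, and replace $(G-G_{[2]})GU$ by $(F_n-F_{n[2]})F_nU_n$.

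Write $\equiv$ for equality up to a measure with density $O(\zeta)$. By integration by parts, the product of $\varepsilon$ or $\varepsilon_{[2]}$ with $F_0$ or $F_{0[2]}$ is $\equiv0$. This remains true after multiplication by a measure of bounded total variation. Using $U_n=U_0+\varepsilon U_0U_n$ and $U_n=\delta_0+F_nU_n$, we find
$$(F_n-F_{n[2]})F_nU_n\equiv(F_0-F_{0[2]})F_0U_n+WU_n\equiv(F_0-F_{0[2]})M_{F_0}+W+T .$$
The first term on the right has density $v$. □

**Lemma 4** *(i) For every $\alpha>0$ there is $C_\alpha$ with the following property. Let $h=n^{-1}\log n$, or $h=Ln^{-2}\log n$ for any fixed $L\ge1$. Then for large $n$, with probability at least $1-\alpha$,*
$$\sup_{|J|\le h}\{|W(J)|+|T(J)|\}\le C_\alpha\,n^{-1}\sqrt{h\log n}.$$

*(ii) For every $h\in(0,b)$, $\ E\int_0^{b-h}T(t,t+h]^2\,dt\le Chn^{-3}$.*

**Proof** We may take convolutions on the whole line, since this does not change their values on $I$.

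(i) As $\|\varepsilon U_n\|_1\le C$ on $\Omega_n$, it suffices to treat $\varepsilon_{[k]}\varepsilon$ for $k=1,2$. Let $e_j$ be the restriction of $\delta_{X_j}-F_0$ to $I$, and let $\nu_j=\sum_{i<j}e_i$. Then
$$n^2(\varepsilon_{[k]}\varepsilon)(J)=\sum_j(e_{j[k]}e_j)(J)+\sum_j\int\big\{\nu_j((J-y)/k)+\nu_j(J-ky)\big\}\,e_j(dy).$$
Put $\beta=C\log n$ for the first choice of $h$, and $\beta=C$ for the second. On $\Omega_n$ the first sum is at most $\beta$ in absolute value, and so is $\sup_{|J|\le h}|\nu_j(J)|$. The second sum is a martingale. Stop it before the first $j$ at which this predictable supremum exceeds $\beta$. Its increments are then bounded by $4\beta$.

The conditional variances add up to at most $C\{V(|J|)+V(|J|/2)\}$, where
$$V(\ell)=\sum_j\int\nu_j(y,y+\ell]^2\,dy,\qquad EV(\ell)\le n^2\ell .$$
Apply Markov's inequality to $\sum_{l\ge0}2^{l/2}V(2^{-l}h)$. With probability at least $1-\alpha/2$, we get $V(2^{-l}h)\le C_\alpha2^{-l/2}n^2h$ for all $l$.

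We use the inequality of Freedman (1975). For a martingale with increments bounded by $\beta'$, the probability that it exceeds $x$ in absolute value while its conditional variances sum to at most $V'$ is at most $2\exp\{-x^2/(2V'+2\beta'x)\}$. Apply it to the $O(n^2)$ cells covering $I$ in the grids of mesh $2^{-l}h\ge n^{-2}\log n$. Outside a further event of probability $o(1)$, every cell $J$ of level $l$ satisfies
$$n^2|(\varepsilon_{[k]}\varepsilon)(J)|\le C_\alpha2^{-l/4}n\sqrt{h\log n}+C\beta\log n .$$

An interval of length at most $h$ consists of at most two cells per level and two leftover pieces, each inside a finest cell $J'$. The measure $\varepsilon_{[k]}\varepsilon$ is a positive measure minus one with bounded density. So a leftover piece contributes at most $|(\varepsilon_{[k]}\varepsilon)(J')|+C|J'|$. The number of levels is $O(\log n)$ in the first case, and at most $1+\log_2L\le C\sqrt L$ in the second. Summing over the levels proves (i).

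(ii) The Fourier transform of $\varepsilon$ satisfies $E|\hat\varepsilon(s)|^6\le Cn^{-3}$ uniformly in $s$. Also $|\hat T(s)|\le C|\hat\varepsilon(s)-\hat\varepsilon(2s)|\,|\hat\varepsilon(s)|^2$. Apply Hölder's inequality and Plancherel's theorem. □

When $a<a_*$, there is a region where the kernel drifts downwards between observations, with upward jumps at the points $2X_i$. The constant below is the exponent familiar from maximal segmental sums of random walks (Iglehart (1972), Karlin and Dembo (1992)).

**Proposition 2** *Assume A1, A2 and $a<a_*$. Let $\theta$ be the largest positive number such that*
$$\theta\,(v-ap)\le f+(1-e^{-\theta})f_2\quad\text{on }I. \tag{7}$$
*Then $n^2d_n/\log n\to1/(2\theta)$ in probability.*

**Proof** Put $r=n^{-2}\log n$ and $\Gamma(J)=-n\int_Jq-N(J/2)$. By Lemmas 3 and 4, uniformly over intervals with $N(J)=0$,
$$-n^2K(J)=\Gamma(J)+o_P(\log n). \tag{8}$$

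*Step 1: an upper bound for $\kappa_n$.* Only intervals with $N(J)=0$ and length $O(n^{-1}\log n)$ matter. If such a $J$ lies within $O(n^{-1}\log n)$ of the origin, then $\Gamma(J)\le o(\log n)$, because $-q\le v=o(1)$ there. Otherwise $J$ and $J/2$ are disjoint, and (7) gives
$$E\big[e^{\theta\Gamma(J)};N(J)=0\big]=e^{-n\theta\int_Jq}\{1-F_0(J)-(1-e^{-\theta})F_0(J/2)\}^n\le1 .$$
Shrinking $J$ so that its endpoints are multiples of $1/n$ lowers $\Gamma(J)$ by at most a constant. A union bound over $O(n\log n)$ intervals yields
$$\kappa_n\le\{1/\theta+o_P(1)\}\,r. \tag{9}$$

*Step 2: many intervals are nearly extreme.* Equality holds in (7) at some $x\in(0,b]$. In this step, evaluate $f,f_2,q$ at $x$. The number $\beta=-q-f_2e^{-\theta}$ is positive, because $1-e^{-\theta}>\theta e^{-\theta}$.

Fix $\eta\in(0,1)$, and put $\ell=(1-\eta)\log n/(\theta\beta)$ and $k=\lfloor\ell f_2e^{-\theta}\rfloor$. Take $\lfloor n/\log^2n\rfloor$ disjoint intervals of length $\ell/n$ within $O(1/\log n)$ of $x$. For each of them, Stirling's formula gives
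$$Pr\{N(J)=0,\ N(J/2)\le k\}\ge e^{-\ell\{f+f_2-(1+\theta)f_2e^{-\theta}\}+o(\log n)}=n^{-1+\eta+o(1)} .$$
These are decreasing events in the counts of disjoint sets. They are pairwise non-positively correlated, since multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). By Chebyshev's inequality, with probability tending to one, at least $n^{\eta/2}$ of the intervals satisfy
$$N(J)=0,\qquad\Gamma(J)\ge\{(1-\eta)/\theta-o(1)\}\log n. \tag{10}$$

*Step 3: linearization.* Let $H$ be any d.f. such that $D=H-K$ has $\|D\|_\infty=O(r)$. Then $|D\{X_i\}|=O(r)$. Off the observations, $D^-\le|K|$, and $|K|$ has mass $O(1/n)$ there. Hence $\|D\|_1=D(I)+2\|D^-\|_1=O(nr)$.

Both $H$ and $K$ are therefore within $o(1)$ of $F_n$ in total variation. With $\mu=U_n+U_n^2$, (5) gives, in the norm $\|\cdot\|_\infty$,
$$M_H-\overline M_n=DU_n^2+o(r)=D+DF_n\mu+o(r). \tag{11}$$

*Step 4: the upper bound.* We use the midpoint construction for monotone approximation (Ubhaya (1974)):
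$$H(t)=\max\Big\{0,\ \tfrac12\sup_{s\le t}K[0,s]+\tfrac12\inf_{t\le s\le b}K[0,s]\Big\}.$$
Let $\kappa(t)$ be the supremum of $0$ and of $-K(J)$ over intervals whose closure contains $t$. Then $|D[0,t]|\le\kappa(t)/2+o_P(r)$ uniformly in $t$. The error term accounts for the maximum with zero: by Lemma 3 and Step 1, $-K[0,t]\le o_P(r)$.

Call a gap between observations in $I$, including the two end gaps, *long* if its length exceeds $\eta n^{-1}\log n$. By (8), $\kappa(t)\le C\eta r+o_P(r)$ outside the closures of the long gaps. The expected number of long gaps is $O(n^{1-c\eta})$. On $\Omega_n$, a reflected translate of any gap contains $O(\log n)$ observations in $I$. So, uniformly in $t$, only $o_P(n)$ of the points $t-X_i$ lie in the closure of a long gap.

It follows that $\|DF_n\|_\infty\le C\eta r+o_P(r)$. Since $\eta$ is arbitrary, (9) and (11) give $d_n\le\{1/(2\theta)+o_P(1)\}r$.

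*Step 5: the lower bound.* It suffices to consider $H$ with $\|M_H-\overline M_n\|_\infty\le r/\theta$. By (5), Step 3 applies to these $H$, and the following estimates are uniform over them. Write
$$DF_n\mu=DF_0\mu+D\varepsilon\mu .$$
The first term has density $O(r)$. Let $e(t)=(D\varepsilon\mu)[0,t]$.

Hoeffding's inequality on a grid of mesh $1/n$ shows that $\sup_{|s|\le n^3}|\hat\varepsilon(s)|^2\le Cn^{-1}\log n$ with probability tending to one. The function $D[0,t]1_I(t)$ has $L^2$ norm $O(r)$ and variation $O(nr)$, so its Fourier transform is $O(nr/|s|)$. Splitting Plancherel's integral at $|s|=n^3$, we get
$$\int_Ie(t)^2\,dt\le Cr^2n^{-1}\log n .$$
Thus the set $\{|e|>\eta r\}$ has measure $O(\eta^{-2}n^{-1}\log n)$.

There are at least $n^{\eta/2}$ disjoint intervals satisfying (10). For one of them, both endpoints can be moved inwards by at most $1/n$ to points where $|e|\le\eta r$. Let $J'=(s,t]$ be the resulting interval. Since $D(J')\ge-K(J')$, relations (8), (10) and (11) give
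$$2\|M_H-\overline M_n\|_\infty\ge(M_H-\overline M_n)(J')\ge\{(1-\eta)/\theta-2\eta-o_P(1)\}\,r .$$
Let $\eta\to0$. □

When $a\ge a_*$, the function $q$ is non-negative, and the lower bounds come from the fluctuations of $W$. Call $J$ *free* if $N(J)=N(J/2)=0$. Both remaining proofs use the following conditioning.

Put $B=[0.6x_*,0.8x_*]$. Let $\mathcal G$ record which observations fall in $B$, together with the values of the others. Given $\mathcal G$, the observations $Y_1,\dots,Y_{N(B)}$ in $B$ are i.i.d. with density $f_B=f/F_0(B)$. For $J\subset[0.9x_*,x_*]$ and $y\in B$, put
$$\psi_{J,y}=2\cdot1_{J-y}-1_{(J-y)/2}.$$
This function vanishes on $B$, and the sum of two points of $B$ exceeds $x_*$. Therefore, for $\nu=N$ or $\nu=n\varepsilon$,
$$\big((\nu-\nu_{[2]})\nu\big)(J)=S+\sum_j\int\psi_{J,Y_j}\,d\nu, \tag{12}$$
where $S$ and the function $y\mapsto\int\psi_{J,y}\,d\nu$ are $\mathcal G$-measurable. The event that $J$ is free also belongs to $\mathcal G$.

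**Proposition 3** *Under A1 and A2, if $a>a_*$ then $d_n\asymp_Pn^{-3}\log n$.*

**Proof** By Lemma 2 it suffices to estimate $\kappa_n$.

*Upper bound.* Take $h=Ln^{-2}\log n$ and cut $J$ into at most $|J|/h+1$ pieces of length at most $h$. On the events of Lemmas 3 and 4,
$$-AK(J)\le-(\min q-C\zeta)|J|+(|J|/h+1)\big(C_\alpha hL^{-1/2}+Cn^{-2}\big).$$
Here $\min q>0$. If $L$ is large enough in terms of $\alpha$, the right side is $O(h)$ for all $J$, with probability at least $1-\alpha-o(1)$.

*Lower bound.* Take $h=\eta n^{-2}\log n$ and consider the intervals $J_t=(t,t+h]\subset[0.9x_*,x_*]$. Put
$$\Lambda_t=\#\{(i,j):X_i+X_j\in J_t\}-\#\{(i,j):2X_i+X_j\in J_t\}.$$
This is the left side of (12) for $\nu=N$, and $W(J_t)=\Lambda_t/n^2+O(h)$. Choose $C_0$, independent of $\eta$, so that $\Lambda_t\ge C_0n^2h$ implies $W(J_t)\ge(\max q+2)h$. Call $t$ *good* if $J_t$ is free and $\Lambda_t\ge C_0n^2h$.

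Fix $t$ and define
$$B^+=\{y\in B:N(J_t-y)\ge1\},\qquad B^-=\{y\in B:N((J_t-y)/2)\ge1\}.$$
Their union has Lebesgue measure at most $3nh$. With probability tending to one, $\int_BN(J_t-y)\,dy\ge cnh$ and the integrand is at most 3, so $|B^+|\ge cnh/3$. The intervals $J_t-y$ and $(J_t-y)/2$ are disjoint, so $E|B^+\cap B^-|\le C(nh)^2=o(nh)$. In (12), $ES^-\le Cn^2h$.

Thus, for suitable constants and uniformly in $t$, the $\mathcal G$-measurable event
$$J_t\text{ is free},\qquad S\ge-C_1n^2h,\qquad N(B)\ge cn,\qquad|B^+\setminus B^-|\ge cnh$$
has probability at least $1/2$ for large $n$.

On this event, $t$ is good if exactly $k=\lceil(C_0+C_1)n^2h\rceil$ of the $Y_j$ fall in $B^+\setminus B^-$ and none falls in $B^-$. The conditional probability of this is at least
$$\binom{N(B)}k(cnh)^k(1-Cnh)^n\ge e^{-C_2n^2h}=n^{-C_2\eta},$$
with $C_2$ independent of $\eta$. Fix $\eta\le1/(4C_2)$.

The Lebesgue measure $Z$ of the set of good $t$ now has $EZ\ge cn^{-1/4}$. Changing one observation changes $Z$ by at most $Cnh$. The inequality of Efron and Stein (1981) gives $\mathrm{Var}\,Z\le Cn(nh)^2=O(n^{-1}\log^2n)$. Hence $Z\ge cn^{-1/4}/2$ with probability tending to one.

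By Lemma 4(ii), the set of $t$ with $|T(J_t)|>\sqrt h/n$ has measure $O_P(1/n)$. With probability tending to one, some good $t$ lies outside it. Since $\sqrt h/n$ and $n^{-2}$ are both $o(h)$, (6) gives $AK(J_t)\le-h$. □

**Proposition 4** *Under A1 and A2, if $a=a_*$ then $d_n\asymp_Pn^{-5/2}\log n$.*

**Proof** Now $q\ge0$. Lemma 3 and Lemma 4(i) with $h=n^{-1}\log n$ give $A\kappa_n=O_P(n^{-3/2}\log n)$, which is the upper bound.

For the lower bound put $h=\eta n^{-1}\log n$, $\sigma=\sqrt h/n$ and $m=\lfloor n^{1/20}\rfloor$. The constants $c,C$ below do not depend on the small number $\eta$.

*Step 1: choice of intervals.* Divide $[x_*-n^{-1/2},x_*]$ into $m$ equal blocks. Since $q(x_*)=0$, we have $q\le Cn^{-1/2}$ on them. By Lemma 4(ii), block $l$ contains a non-random interval $J_l$ of length $h$ with $ET(J_l)^2\le Cmn^{1/2}hn^{-3}$. Hence
$$\max_l|T(J_l)|=o_P(\sigma). \tag{13}$$
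Each $J_l$ is free with probability at least $n^{-C\eta}\ge m^{-1/4}$, if $\eta$ is small. These events are pairwise non-positively correlated. The number of free intervals, divided by its mean, therefore tends to one in probability.

*Step 2: conditional means.* Given that $J_l$ is free, the sample is i.i.d. from a law $F'$ with bounded density on $I$ and $\|F'-F_0\|_1\le Ch$. Let $W'$ be defined like $W$, with $F'$ in place of $F_0$. All moments in this paragraph are conditional on $J_l$ being free. The variable $W'(J_l)$ is a degenerate V-statistic whose kernel has second moment $O(h)$, both on and off the diagonal. Thus $EW'(J_l)^2\le C\sigma^2$. Each term of $W-W'$ has a factor $F'-F_0$ or its dilation. The other factor has $L^2$ norm $O(h+\sqrt{h/n})=O(h)$ on any fixed interval of length $h$. So $(W-W')(J_l)$ has $L^2$ norm $O(h^2)=o(\sigma)$.

Consequently $w_l=E[W(J_l)\mid\mathcal G]$ satisfies $E[w_l^2\mid J_l\text{ free}]\le C\sigma^2$. By Markov's inequality and Step 1, the $\mathcal G$-measurable set
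$$\mathcal L=\{l:\ J_l\text{ is free and }|w_l|\le\sigma(\log n)^{1/4}\}$$
has at least $\sqrt m$ elements with probability tending to one.

*Step 3: conditional covariances.* Put $\xi_l(y)=n\int\psi_{J_l,y}\,d\varepsilon$. By (12), given $\mathcal G$, the vector $(n^2\{W(J_l)-w_l\})_l$ is the centred sum of the i.i.d. vectors $(\xi_l(Y_j))_l$. On $\Omega_n$, $|\xi_l|\le C\log n$.

We can write
$$Q_{ll'}:=\int_B\xi_l\xi_{l'}f_B=\sum_{i,j}g(X_i,X_j),$$
where $g$ is obtained by centring, in both variables, the kernel
$$g_0(z,z')=\int_B\psi_{J_l,y}(z)\,\psi_{J_{l'},y}(z')f_B(y)\,dy .$$
We have $|g_0|\le Ch$ and $\iint|g_0|\,dF_0\,dF_0\le Ch^2$. Hence
$$\mathrm{Var}\,Q_{ll'}\le C(n^2h^3+nh^2)=O(n^{-1}\log^3n).$$
For each $y\in B$, the $2m$ intervals $J_l-y$ and $(J_l-y)/2$ are disjoint. It follows that $cnh\le EQ_{ll}\le Cnh$, and that $EQ_{ll'}=O(nh^2)$ for $l\ne l'$. Also $\int_B\xi_lf_B$ is a sum of $n$ independent centred terms of size $O(h)$, so its second moment is $O(nh^2)$.

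Since $m^2n^{-1/2}\log^{3/2}n\to0$, the conditional covariance matrix of $(\xi_l(Y_1))_l$ differs from $\mathrm{diag}(EQ_{ll})$ by $o_P(1)$ in operator norm. With probability tending to one, the conditional covariance matrix of $(W(J_l))_l$ thus has all its eigenvalues in $[c\sigma^2,C\sigma^2]$.

*Step 4: the maximum.* We use the theorem of Bentkus (2003). For $k$ i.i.d. centred vectors $\xi$ in $\mathbb R^d$ with identity covariance, the normal approximation to their normalized sum has error at most $Cd^{1/4}E|\xi|^3/\sqrt k$ on convex sets. Apply it, given $\mathcal G$, to $(W(J_l)-w_l)_{l\in\mathcal L}$. With probability tending to one, the error is $O(m^{7/4}n^{-1/2}\log^3n)=o(1)$.

The approximating normal vector is the sum of a vector of i.i.d. $\mathcal N(0,c\sigma^2)$ variables and an independent centred vector with variances at most $C\sigma^2$. With probability tending to one, at least half the coordinates of the second vector exceed $-\sigma(\log n)^{1/4}$, and the maximum of the first over those coordinates is at least $c\sigma\sqrt{\log n}$.

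Hence, with probability tending to one, some free $J_l$ has $W(J_l)\ge c\sigma\sqrt{\log n}$. For this interval, (6) and (13) give
$$-AK(J_l)\ge\big\{c\sqrt\eta-C\eta(1+\sqrt n\,\zeta)-o_P(1)\big\}\,n^{-3/2}\log n .$$
The sequence $\sqrt n\,\zeta$ is bounded in probability. Given $\alpha>0$, we can therefore choose $\eta$ so that the bracket exceeds $c\sqrt\eta/2$ with probability at least $1-\alpha$ for large $n$. Lemma 2 completes the proof. □

## 5 Conclusions

Under A1, no interarrival law reproduces the predictive renewal function on $[0,b]$ in large samples, and the plug-in law is optimal in order for total variation. Under A2 as well, it is far from optimal in the supremum norm. The best order is then given by (2), and it is attained by the running maximum of the predictive kernel, which does not involve $F_0$. The remark in Section 3 shows that (2) can fail when the support of $F_0$ has gaps.

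All these distances are much smaller than the sampling error $n^{-1/2}$. They measure how well an ordinary renewal model can represent the Bayesian prediction, and do not affect first-order inference on $M_{F_0}$. The horizon $b$ is fixed throughout, and for $a\ge a_*$ we have determined the order of $d_n$ but not a limit.

## References

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, **113**, 385–402.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *The Annals of Statistics*, **1**, 353–355.

Coen, A., Gutiérrez, L., and Mena, R. H. (2019). Modeling failures times with dependent renewal type models via exchangeability. arXiv:1905.05145.

Conti, P. L. and Muliere, P. (n.d.). Predictive Bayesian nonparametric renewal function estimation. Manuscript.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, **9**, 586–596.

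Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, **1**, 209–230.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, **3**, 100–118.

Frees, E. W. (1986). Nonparametric renewal function estimation. *The Annals of Statistics*, **14**, 1366–1378.

Grübel, R. and Pitts, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function. *The Annals of Statistics*, **21**, 1431–1451.

Harel, M., O'Cinneide, C. A., and Schneider, H. (1995). Asymptotics of the sample renewal function. *Journal of Mathematical Analysis and Applications*, **189**, 240–255.

Iglehart, D. L. (1972). Extreme values in the GI/G/1 queue. *The Annals of Mathematical Statistics*, **43**, 627–635.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, **11**, 286–295.

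Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, **28**, 161–170.

Karlin, S. and Dembo, A. (1992). Limit distributions of maximal segmental score among Markov-dependent partial sums. *Advances in Applied Probability*, **24**, 113–140.

Kingman, J. F. C. (1972). *Regenerative Phenomena.* Wiley, London.

Ubhaya, V. A. (1974). Isotone optimization. I. *Journal of Approximation Theory*, **12**, 146–159.
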